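# Local polynomial regression for functional dependent data: asymptotic normality at nearly optimal polynomial rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study local polynomial estimators of a regression operator and its derivatives for strongly mixing functional data. We first prove a studentized central limit theorem in which the degree and the number of locating functions may grow with the sample size. It contains, in corrected form, the fixed-degree theorem of Bouanani and Bouzebda. We then treat infinite-dimensional covariates whose score variances are $O(j^{-a})$, and regression operators that are analytic near the point of interest. The estimators of the operator and of any finite family of its directional derivatives are jointly asymptotically normal around the true values. Their errors are of order $n^{-(a-1)/(2a)+\eta}$, with $\eta>0$ arbitrarily small, and the exponent $(a-1)/(2a)$ cannot be improved by any estimator. The limit theorem holds for $a>2$ under arithmetic mixing. With fast mixing and exogenous errors it holds for $a>3/2$, which includes Brownian covariates.

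**Keywords:** functional data analysis; local polynomial estimation; strong mixing; asymptotic normality; functional derivatives; minimax rate

**Mathematics Subject Classification:** 60F05, 62G08, 62G20, 62R10

## 1. Introduction

Many data sets consist of curves recorded one after another, together with a scalar response for each curve. Nonparametric functional regression describes such data without imposing a linear structure; see Ferraty and Vieu [15]. For finite-dimensional covariates, local polynomial fitting is a standard tool, because it reduces bias and estimates derivatives at the same time [12]. Its asymptotic normality for mixing sequences was established by Masry and Fan [20].

For functional covariates, the limit law of the Nadaraya–Watson estimator was obtained by Masry [19] and by Ferraty, Mas and Vieu [13], and recently in greater generality by Schafgans and Zinde-Walsh [23]. Barrientos-Marin, Ferraty and Vieu [1] proposed a local linear fit in one real locating function, and Zhou and Lin [25] proved its asymptotic normality. Bouanani and Bouzebda [5, Theorem 3.2] passed to an arbitrary fixed degree for strongly mixing data. Ferraty and Nagy [14] bounded the bias and variance of a local linear fit in a growing number of coordinates.

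These limit theorems give little when the covariate is truly infinite-dimensional. Assumption (H7) of [5] forces the probability of a ball of radius $h$ to exceed a power of $h$ along the bandwidth sequence. This excludes the norm balls of every Gaussian process of infinite rank. The theorem of [23] allows such balls, but for Brownian covariates its confidence intervals shrink only logarithmically. Under finite smoothness, subpolynomial rates cannot be avoided [18, 21].

The closest work on faster pointwise rates is that of Jirak, Kneip, Meister and Pahl [17], who let the degree and the number of coordinates grow. They assume independent data, a common bound on the Fréchet derivatives of all orders, and score variances decaying like $\exp(-cj^\gamma)$ with $\gamma$ sufficiently large. They obtain a polynomial upper bound on the error, without a limit law or a lower bound. For the integrated risk of estimating holomorphic maps, polynomial rates and minimax bounds are given in [22, 16]. These do not provide inference at a point.

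This paper makes three contributions.

- Theorem 3.1 is a studentized limit theorem for local polynomial spaces whose dimension may be a power of the local sample size. For fixed degree it gives the theorem of [5], with the corrections listed in Remark 3.3, and without the assumptions (H6) and (H7) of that paper.
- Theorem 3.4, the main result, gives joint asymptotic normality around the true regression value and derivatives, at a polynomial rate, when the score variances decay only polynomially. If they decay faster than every power, as in [17], the rate is $n^{-1/2+\eta}$ for any $\eta>0$.
- Theorem 3.5 shows that the exponent is optimal, for the operator and for each derivative.

Several tools are borrowed. The linearization follows the theory of series least squares [2, 8]. A Lindeberg-type argument replaces blocking, as in El Machkouri [11]. Anisotropic polynomial spaces and Cauchy estimates in rescaled variables come from approximation theory [9]. The main new step is Lemma 5.5(iii): the bias at the given point obeys essentially the same bound as the mean square approximation error. The usual Cauchy–Schwarz argument loses the square root of the dimension there, and with it the optimal exponent.

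Section 2 defines the estimator. Section 3 states the results and applies them to confidence regions. Section 4 lists what remains open. Section 5 derives the theorems from five lemmas, which are proved in Appendix A. Appendix B recalls the classical inequalities used.

## 2. Local polynomial regression

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of copies of $(X,Y)$, with $X$ in a measurable space $\mathfrak F$ and $Y$ real.

**Definition 2.1.** The strong mixing coefficient $\alpha(k)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma((X_i,Y_i):i\le0)$ and $B\in\sigma((X_i,Y_i):i\ge k)$.

The model is
$$Y_i=r(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0,\qquad \mathbb E(\varepsilon_i^2\mid X_i)=\sigma^2(X_i).$$
Fix $x\in\mathfrak F$. Let $\delta(x,\cdot)$ be a measurable real function, which may depend on $n$, and let $h=h_n$ be a bandwidth. For a kernel $K$, put
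$$K_i=K(\delta(x,X_i)/h),\qquad B_n=\{z:|\delta(x,z)|\le h\},\qquad \phi=\mathbb EK_1 .$$
The local design is the probability measure $\nu(dz)=\phi^{-1}K(\delta(x,z)/h)\,\mathbb P(X\in dz)$. For a function $u$ of $(X,Y)$ we write
$$\|u\|_t=\big(\phi^{-1}\mathbb E[K_1|u(X_1,Y_1)|^t]\big)^{1/t}.$$
For functions of $X$ this is the norm of $L^t(\nu)$. Ordinary moment norms are written $\|\cdot\|_{L^t}$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $\beta_1,\beta_2,\dots$ be real locating functions on $\mathfrak F$. Let $\mathcal P_n\subset L^2(\nu)$ be a space of polynomials in them, of dimension $d=d_n$, which contains the constants. We assume that no nonzero element of $\mathcal P_n$ vanishes $\nu$-almost everywhere. The estimator and its population version are
$$\widehat r=\arg\min_{Q\in\mathcal P_n}\sum_{i=1}^nK_i\,(Y_i-Q(X_i))^2,\qquad r_n=\arg\min_{Q\in\mathcal P_n}\|r-Q\|_2 .$$
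Under the assumptions below, $\widehat r$ is unique with probability tending to one. The estimator of [5] corresponds to one locating function and a fixed degree.

Let $\mathcal L=\mathcal L_n:\mathcal P_n\to\mathbb R^M$ be linear and onto, with $M$ fixed. For instance, $\mathcal L$ may list some derivatives at $x$. We have $\mathcal L\widehat r=\sum_iw_iY_i$, where the vectors $w_i$ are computed from the covariates. Put
$$\widehat\sigma^2=\frac{\sum_iK_i(Y_i-\widehat r(X_i))^2}{\sum_iK_i},\qquad \widehat\Sigma_n=\widehat\sigma^2\sum_{i=1}^nw_iw_i^\top .$$
Let $\psi$ be the column vector of an orthonormal basis of $\mathcal P_n$ in $L^2(\nu)$, and identify $\mathcal L$ with its matrix in this basis. Put
$$V_n=\phi^{-1}\mathbb E[K_1^2\psi(X_1)\psi(X_1)^\top],\qquad \Sigma_n=\frac{\sigma^2(x)}{n\phi}\,\mathcal LV_n\mathcal L^\top .$$
Throughout, $\Sigma^{1/2}$ is the lower triangular Cholesky factor of $\Sigma$, and $\Sigma^{-1/2}$ is its inverse.

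## 3. Main results for the regression operator

### 3.1. Asymptotic distribution

Fix $q>2$ and define
$$\kappa=\sup_{Q\in\mathcal P_n\setminus\{0\}}\frac{\|Q\|_{2q}}{\|Q\|_2},\qquad \varrho=\inf_{Q\in\mathcal P_n}\|r-Q\|_{2q}.$$

**(H1)** $c\mathbf 1_{[-1,1]}\le K\le\mathbf 1_{[-1,1]}$, $\phi\to0$ and $n\phi\to\infty$.

**(H2)** $\mathbb E(|\varepsilon_1|^q\mid X_1)\le C$ on $\{X_1\in B_n\}$. There are $\gamma\in(0,1]$ and $b$ with $b(1-2/q)>1+1/\gamma$ such that, for all $k\ge1$,
$$\alpha(k)\le Ck^{-b},\qquad \mathbb P(X_0\in B_n,\ X_k\in B_n)\le C\phi^{1+\gamma}.$$

**(H3)** $\log\kappa=o(\log(1/\phi))$ and $\log\kappa=o(\log(n\phi))$.

**(H4)** $\kappa^2\varrho\to0$, $\sigma(x)>0$, and $\kappa^4\,\nu(|\sigma^2-\sigma^2(x)|>t)\to0$ for every $t>0$.

**(H5)** For some $\eta>0$, one of the following holds:

- (i) $d\le(n\phi)^{1/2-\eta}$;
- (ii) $d\le(n\phi)^{2/3-\eta}$, $d\varrho\le(n\phi)^{1/2-\eta}$, $n\phi\ge n^\eta$, and condition (E) below holds.

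**(E)** $q\ge8$, $\alpha(k)=O(k^{-t})$ for every $t$, and, for all real $t_1,\dots,t_n$,
$$\mathbb E\Big[\Big(\sum_{i=1}^nt_iK_i\varepsilon_i\Big)^2\,\Big|\,X_1,\dots,X_n\Big]\le C\sum_{i=1}^nt_i^2K_i^2 .$$

### 3.2. Comments on the conditions

By (H1), $\phi$ has the order of the small ball probability $\mathbb P(X\in B_n)$. For $\gamma=1$, the mixing rate in (H2) is the one used in [23] for the local constant estimator. Condition (H3) replaces the convergence of a moment matrix to an invertible limit, and does not depend on how the locating functions are scaled. The inequality in (E) holds for independent observations. It also holds when $\varepsilon_i=\sigma(X_i)\varepsilon_i'$, where $(\varepsilon_i')$ is centered, independent of the covariates and has a bounded spectral density. Case (H5)(i) puts no such restriction on the errors.

**Theorem 3.1.** *Under (H1)–(H5), we have $\Sigma_n^{-1/2}\widehat\Sigma_n^{1/2}\to\mathrm{Id}$ in probability, and*
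$$\widehat\Sigma_n^{-1/2}\,\mathcal L(\widehat r-r_n)\xrightarrow{D}\mathcal N(0,\mathrm{Id}).$$

We now specialize to the setting of [5]. Let $\delta$ and a single locating function $\beta$ be fixed, with $|\beta|\le C|\delta(x,\cdot)|$. Let $\mathcal P_n$ consist of the polynomials of degree at most $p$ in $\beta$. Write $\widehat c$ and $c_n$ for the coefficient vectors of $\widehat r$ and $r_n$, and put $\mathbf b=((\beta(X_1)/h)^l)_{0\le l\le p}$.

**Corollary 3.2.** *Assume (H1), (H2) and $h\to0$. Let $r$ and $\sigma$ be continuous at $x$ with respect to $|\delta|$, with $\sigma(x)>0$. Suppose that $\phi^{-1}\mathbb E[K_1\mathbf b\mathbf b^\top]\to S$, with $S$ invertible, and that $\phi^{-1}\mathbb E[K_1^2\mathbf b\mathbf b^\top]\to V$. Then*
$$\sqrt{n\phi}\ \mathrm{diag}(1,h,\dots,h^p)(\widehat c-c_n)\xrightarrow{D}\mathcal N(0,\sigma^2(x)S^{-1}VS^{-1}).$$
*Suppose also that $\beta=\delta(x,\cdot)$, that $\Psi(s)=\mathbb E(r(X)-r(x)\mid\beta(X)=s)$ is $p+1$ times differentiable at $0$, and that $\phi^{-1}\mathbb E[K_1(\beta(X_1)/h)^{p+1}\mathbf b]\to U_p$. Then, with $c^*=(r(x),\Psi'(0),\dots,\Psi^{(p)}(0)/p!)^\top$,*
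$$\mathrm{diag}(1,h,\dots,h^p)(c_n-c^*)=\frac{h^{p+1}}{(p+1)!}\Psi^{(p+1)}(0)S^{-1}U_p+o(h^{p+1}).$$

**Remark 3.3.** The only bandwidth conditions in Corollary 3.2 are $h\to0$, $\phi\to0$ and $n\phi\to\infty$. The statement in [5] does not relate $b$, $\gamma$ and $q$. Its proof, however, uses bounded responses, $\gamma=1$ and $b>3$, and then (H2) holds.

Three points of that statement are corrected here.

1. The matrix $V$ is not diagonal in general. For $p\ge2$ we have $V_{02}=V_{11}>0$.
2. The coefficients estimate $\Psi^{(l)}(0)/l!$, rather than $\Psi^{(l)}(0)$.
3. The bias formula is obtained by conditioning on $\beta$, and can fail if one only knows that $\beta-\delta=o(h)$. Take $X$ uniform on a small disc around $x=0$ in $\mathbb R^2$, $\delta=\mathrm{sign}(z_2)|z|$, $\beta=\delta(1+z_1)$ and $r(z)=z_1$. Polar coordinates give $\Psi(s)=-2s^2+O(|s|^3)$. For $p=1$ the formula would make $\int r_n\,d\nu$ of exact order $h^2$, whereas $\int r_n\,d\nu=\int r\,d\nu=0$.

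### 3.3. Polynomial rates in infinite dimension

Let $\mathfrak F$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge1}$. Let $0<\lambda_j\le Cj^{-a}$, with $a>1$, and use the locating functions
$$\beta_j(z)=\lambda_j^{-1/2}\langle z-x,e_j\rangle .$$

**(G1)** We have $X=\mu+\sum_j\sqrt{\lambda_j}\,(T\xi)_j\,e_j$, with $\mu\in\mathfrak F$. The infinite matrix $T$ is lower triangular, and its $J\times J$ corners satisfy $\|T_J\|+\|T_J^{-1}\|\le C$. The variables $\xi_j$ are independent and centered, with densities $f_j\le C$ and $\mathbb E\exp(\xi_j^2/C)\le2$. For every polynomial $Q$ of degree $k\ge1$,
$$\|Q(\xi_j)\|_{L^4}\le C^k\|Q(\xi_j)\|_{L^2}.\tag{3.1}$$

**(G2)** We have $x=\mu+\sum_j\sqrt{\lambda_j}\,(Tg)_j\,e_j$, where, for all large $J$:

- (i) $\max_{j\le J}|g_j|\le C\sqrt{\log J}$, and $\prod_{j\le J}f_j(g_j+u_j)\ge C^{-J}$ whenever $\max_{j\le J}|u_j|\le J^{-2}$;
- (ii) $\sum_{j\le J}g_j^2\ge cJ$.

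**(G3)** For some $C_0\ge1$, we have $\mathbb E|r(X)|^{4q}\le C_0$ and
$$r(x+z)=\sum_{l\ge0}R_l(z,\dots,z)\qquad(\|z\|<1/C_0),$$
where $R_l$ is a symmetric $l$-linear form of norm at most $C_0^{\,l+1}$. The function $\sigma$ is continuous at $x$, and $\sigma(x)>0$.

Fix $\tau\in(0,1)$ and write $\ell=\log\log n$. The tuning parameters are
$$m_0=\Big\lceil\log_2\frac{\log n}{\ell^3}\Big\rceil,\quad D=2^{m_0},\quad h=e^{-\ell^{5/2}},\quad m=\lfloor\tau\log_2n\rfloor,\quad N=2^m .$$
We localize with the projection semi-metric $\delta(x,z)=\max_{j\le D}|\beta_j(z)|$. We give $\beta_j$ the weight $\omega_j=\max(m_0,\lceil\log_2j\rceil)$, and take the polynomials of weighted degree at most $m$:
$$\mathcal P_n=\mathrm{span}\Big\{\prod_j\beta_j^{\,l_j}:\ \omega\cdot\mathbf l:=\sum_j\omega_jl_j\le m\Big\}.$$
Thus the fit uses $N\asymp n^\tau$ coordinates, and its total degree is of order $\log n/\log\log n$.

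Let $v_1,\dots,v_I$ be linearly independent directions with $\sum_j\langle v_i,e_j\rangle^2/\lambda_j<\infty$. Let $\mathcal K\subset\{0,1,\dots\}^I$ be a finite set of multi-indices, and write $\partial^{\mathbf k}=\partial_{v_1}^{k_1}\cdots\partial_{v_I}^{k_I}$. We take
$$\mathcal LQ=(\partial^{\mathbf k}Q(x))_{\mathbf k\in\mathcal K},\qquad \vartheta=(\partial^{\mathbf k}r(x))_{\mathbf k\in\mathcal K},\qquad\widehat\vartheta=\mathcal L\widehat r .$$
The index $\mathbf k=0$ corresponds to $r(x)$.

### 3.4. Comments on the conditions

The estimator uses $(e_j)$ and $(\lambda_j)$, but not $\mu$, $T$ or the densities $f_j$. By the Cholesky factorization, (G1) holds for every Gaussian $X$ such that the covariance matrix of $(\beta_j(X))_j$ lies between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. So $(e_j)$ need not be the eigenbasis. Inequality (3.1) holds for log-concave densities [7]. By Lemma B.2, it also holds for uniformly bounded variables with uniformly bounded densities.

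If the $\xi_j$ are standard normal, or uniform on $[-1,1]$, then (G2) holds for almost every realization $x$ of $X$. This follows from the Borel–Cantelli lemma and the law of large numbers. Condition (G3) allows the $l$th derivative of $r$ to grow like $C^l\,l!$.

Put $\bar\tau=2/3$ if (E) holds, and $\bar\tau=1/2$ otherwise.

**Theorem 3.4.** *Assume that $K$ is as in (H1), and that (H2) and (G3) hold. Suppose that one of the following is satisfied.*

*(a) Conditions (G1) and (G2) hold, and $1/a<\tau<\bar\tau$.*

*(b) The law of $X$ has a density between $c$ and $C$ with respect to a law for which (G1) and (G2)(i) hold, and $1/(a-1)<\tau<\bar\tau$.*

*Then*
$$\widehat\Sigma_n^{-1/2}(\widehat\vartheta-\vartheta)\xrightarrow{D}\mathcal N(0,\mathrm{Id}),\qquad |\widehat\vartheta-\vartheta|=O_{\mathbb P}\big(n^{-(1-\tau)/2+o(1)}\big).$$
*The eigenvalues of $\Sigma_n$ are all equal to $n^{\tau-1+o(1)}$ in case (a), and are at most $n^{\tau-1+o(1)}$ in case (b). For a fixed law of $(X_i,\varepsilon_i)_i$, these statements are uniform over the class $\mathcal R(C_0)$ of operators satisfying (G3).*

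In case (a), $\tau$ can be taken arbitrarily close to $1/a$. The resulting exponent is optimal.

**Theorem 3.5.** *Assume (G1), (G2)(ii) and $\lambda_j\ge cj^{-a}$. Let the errors be independent standard normal variables, independent of the covariates. For every multi-index $\mathbf k$ and every $C_0\ge1$, there is $c_1>0$ such that, for all large $n$ and every estimator $\widetilde\vartheta$,*
$$\sup_{r\in\mathcal R(C_0)}\mathbb P_r\Big(|\widetilde\vartheta-\partial^{\mathbf k}r(x)|\ge c_1n^{-(a-1)/(2a)}\Big)\ge\frac14 .$$

For $\mathbf k=0$ the proof uses only affine operators, in the spirit of the lower bounds for prediction in the functional linear model [6]. Hence, in the range of Theorem 3.4(a), passing from affine to analytic operators does not change the optimal exponent.

**Example 3.6.** Let $X_{i+1}=\rho X_i+\sqrt{1-\rho^2}\,W_{i+1}$ be stationary in $L^2[0,1]$, where $|\rho|<1$ and the $W_i$ are independent Brownian motions. Let the errors be independent and identically distributed, independent of the covariates, with eight moments. In the Karhunen–Loève basis we have $a=2$, and the standardized scores are independent Gaussian autoregressions. Thus $\alpha(k)\le|\rho|^k$.

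The first $D$ standardized scores of $X_0$ and $X_k$ have a joint density bounded by $C^D$. Since $\phi=h^De^{O(D)}$ by Lemma 5.3, (H2) holds for every $\gamma<1$. Condition (E) also holds. So, at almost every Brownian path $x$ and for every $r$ satisfying (G3), we obtain asymptotic normality at the rate $n^{-1/4+\eta}$. The exponent $1/4$ is optimal.

### 3.5. Application to the confidence regions

Let $\chi^2_{M,1-t}$ be the $(1-t)$-quantile of the chi-square law with $M=\#\mathcal K$ degrees of freedom. Theorems 3.1 and 3.4 give the following result.

**Corollary 3.7.** *Under the assumptions of Theorem 3.4, the ellipsoid*
$$\big\{y\in\mathbb R^M:(y-\widehat\vartheta)^\top\widehat\Sigma_n^{-1}(y-\widehat\vartheta)\le\chi^2_{M,1-t}\big\}$$
*contains $\vartheta$ with probability tending to $1-t$, uniformly over $\mathcal R(C_0)$. Its diameter is $O_{\mathbb P}(n^{-(1-\tau)/2+o(1)})$.*

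No bias correction or long-run variance estimate is required.

## 4. Concluding remarks

Letting the degree and the number of locating functions grow makes pointwise inference possible at polynomial rates, even for rough and dependent curves. For analytic operators, differentiation does not change the exponent of the rate.

Some questions remain open. We have no limit theorem centered at $\vartheta$ for $1<a\le3/2$, nor for $a\le2$ without (E). We do not know whether the range of $\tau$ in case (b) can be enlarged. The upper and lower bounds match in the exponent only. Finally, the tuning is asymptotic and uses the order of the score variances, so a data-driven version would be of interest.

## 5. Proofs of the main results

The lemmas of this section are proved in Appendix A. A sequence is called *negligible* if it is $O(n^{-t})$ for every $t$.

### 5.1. Proofs of Theorem 3.1 and Corollary 3.2

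Write $\psi_i=\psi(X_i)$, and put
$$\widehat S=\frac1{n\phi}\sum_{i=1}^nK_i\psi_i\psi_i^\top,\qquad \widehat V=\frac1{n\phi}\sum_{i=1}^nK_i^2\psi_i\psi_i^\top .$$

**Lemma 5.1.** *Assume (H1)–(H3). Let $u_i=u(X_i,Y_i)$, where the real function $u$ may depend on $n$.*

*(i) $\mathrm{Var}(\sum_{i\le n}K_iu_i)\le Cn\phi\|u\|_q^2$.*

*(ii) If $\mathbb EK_1u_1=0$, $\|u\|_q\le C\kappa$ and $\phi^{-1}\mathbb EK_1^2u_1^2\to1$, then $(n\phi)^{-1/2}\sum_{i\le n}K_iu_i\xrightarrow{D}\mathcal N(0,1)$.*

**Lemma 5.2.** *Under (H1)–(H3) and (H5), $\|\widehat S-\mathrm{Id}\|\to0$ in probability.*

*Proof of Theorem 3.1.* The assertions are unchanged when $\mathcal L$ is multiplied on the left by a lower triangular matrix with positive diagonal. We may therefore assume that $\sigma^2(x)\mathcal LV_n\mathcal L^\top=\mathrm{Id}$. Since $c\,\mathrm{Id}\le V_n\le\mathrm{Id}$, this gives $\|\mathcal L\|\le C$. For a general $\mathcal L$, the same observation reads
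$$|\Sigma_n^{-1/2}\mathcal LQ|\le C\sqrt{n\phi}\,\|Q\|_2\qquad(Q\in\mathcal P_n).\tag{5.1}$$

For $Q\in\mathcal P_n$ we have $\|r_n-Q\|_{2q}\le\kappa\|r-Q\|_2$. Hence $\|r-r_n\|_{2q}\le2\kappa\varrho$. The normal equations give $\widehat r-r_n=\psi^\top\widehat S^{-1}(b_1+b_2)$, where
$$b_1=\frac1{n\phi}\sum_iK_i\psi_i\varepsilon_i,\qquad b_2=\frac1{n\phi}\sum_iK_i\psi_i\,(r-r_n)(X_i).$$
Both vectors are centered. Let $y^\top$ be a row of $\mathcal L$. Lemma 5.1(i), applied to each coordinate, gives
$$\mathbb E|b_1|^2\le\frac{C\kappa^2d}{n\phi},\qquad \mathbb E|b_2|^2\le\frac{C\kappa^4\varrho^2d}{n\phi},\qquad \mathbb E|(\widehat S-\mathrm{Id})y|^2\le\frac{C\kappa^4d}{n\phi}.\tag{5.2}$$
By Lemma 5.2, the vector $e=(\widehat S^{-1}-\mathrm{Id})y$ satisfies $|e|=O_{\mathbb P}(\kappa^2\sqrt{d/(n\phi)})=o_{\mathbb P}(1)$.

*The remainder.* By (5.2), in both cases of (H5),
$$\sqrt{n\phi}\,|e^\top b_2|=O_{\mathbb P}\big(\kappa^4d\varrho/\sqrt{n\phi}\big)=o_{\mathbb P}(1).$$
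In case (i), likewise, $\sqrt{n\phi}\,|e^\top b_1|=O_{\mathbb P}(\kappa^3d/\sqrt{n\phi})=o_{\mathbb P}(1)$. In case (ii), we use that $e$ is a function of the covariates. Condition (E) gives
$$\mathbb E\big[n\phi\,(e^\top b_1)^2\mid X_1,\dots,X_n\big]\le Ce^\top\widehat Se=o_{\mathbb P}(1).$$
In both cases, $\sqrt{n\phi}\,\mathcal L(\widehat r-r_n)=\sqrt{n\phi}\,\mathcal L(b_1+b_2)+o_{\mathbb P}(1)$.

*The leading term.* For a unit vector $t\in\mathbb R^M$, put $Q=t^\top\mathcal L\psi$ and $u=Q(X)(Y-r_n(X))$. Then $\mathbb EK_1u_1=0$ and $\|u\|_q\le C\kappa$. Moreover
$$\phi^{-1}\mathbb EK_1^2u_1^2=\int K(\delta/h)\,Q^2\,\{\sigma^2+(r-r_n)^2\}\,d\nu .$$
Here $\|Q(r-r_n)\|_2\le C\kappa^2\varrho\to0$. Since $\sigma$ is bounded on $B_n$, for every $t'>0$,
$$\int Q^2|\sigma^2-\sigma^2(x)|\,d\nu\le Ct'+C\kappa^2\,\nu(|\sigma^2-\sigma^2(x)|>t')^{1/2}.$$
So $\phi^{-1}\mathbb EK_1^2u_1^2\to1$. Lemma 5.1(ii) and the Cramér–Wold device give $\sqrt{n\phi}\,\mathcal L(b_1+b_2)\xrightarrow{D}\mathcal N(0,\mathrm{Id})$.

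*Studentization.* We have $n\phi\,\widehat\Sigma_n=\widehat\sigma^2\mathcal L\widehat S^{-1}\widehat V\widehat S^{-1}\mathcal L^\top$. Since $0\le\widehat V\le\widehat S$, Lemma 5.2 allows us to remove the factors $\widehat S^{-1}$. Lemma 5.1(i) gives $\mathcal L(\widehat V-V_n)\mathcal L^\top\to0$ and $\sum_iK_i/(n\phi)\to1$ in probability. Next,
$$\frac1{n\phi}\sum_iK_i(Y_i-\widehat r(X_i))^2=\frac1{n\phi}\sum_iK_i(Y_i-r_n(X_i))^2-(b_1+b_2)^\top\widehat S^{-1}(b_1+b_2).$$
The last term is $o_{\mathbb P}(1)$ by (5.2). The first term on the right has mean $\sigma^2(x)+o(1)$. Truncate its squares at a level $t'$. The truncated sum has variance $O(t'^2/(n\phi))$, and the rest has mean $O(t'^{\,1-q/2})$, because $\|Y-r_n(X)\|_q\le C$. Letting $n\to\infty$ and then $t'\to\infty$ gives $\widehat\sigma^2\to\sigma^2(x)$ in probability.

Thus $n\phi\,\widehat\Sigma_n\to\mathrm{Id}$ in probability. Continuity of the Cholesky factorization completes the proof. $\square$

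*Proof of Corollary 3.2.* The vector $\mathbf b$ is bounded on $\{X_1\in B_n\}$ and $S$ is invertible, so $\kappa$ is bounded. Continuity gives (H4), and $d=p+1$ gives (H5)(i). Let $\mathcal L$ list the coefficients in the basis $((\beta/h)^l)_l$. Then $n\phi\,\Sigma_n\to\sigma^2(x)S^{-1}VS^{-1}$, and Theorem 3.1 applies.

If $\beta=\delta(x,\cdot)$, then $K_1$ is a function of $\beta(X_1)$. So $r_n$ is also the projection of $r(x)+\Psi(\beta)$, and Taylor's formula gives the second assertion. $\square$

### 5.2. Proof of Theorem 3.4

In the next three lemmas we use the tuning of Section 3.3 and assume (G1) and (G2)(i).

**Lemma 5.3.** *We have*
$$\phi=h^De^{O(D)},\qquad\log\kappa=O(\log n/\ell),\qquad d\le Nn^{o(1)},\qquad\|\mathcal L\|\le N^{1/2}n^{o(1)}.$$

**Lemma 5.4.** *Uniformly over unit vectors $t\in\mathbb R^M$, we have $|\mathcal L^\top t|\ge n^{-o(1)}$. If (G2)(ii) also holds, then $|\mathcal L^\top t|\ge N^{1/2}n^{-o(1)}$.*

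**Lemma 5.5.** *Let $0<s<(a-1)/2$. Uniformly over $r\in\mathcal R(C_0)$:*

*(i) $\nu(\|z-x\|>t)$ is negligible for each $t>0$;*

*(ii) $\varrho\le CN^{-s}$;*

*(iii) $|\mathcal Lr_n-\vartheta|\le N^{-s}n^{o(1)}$.*

*Case (a).* We have $a>3/2$ and $\tau a>1$. Choose $s\in(1/4,(a-1)/2)$ with $\tau(2s+1)>1$. By Lemma 5.3,
$$\log(1/\phi)\asymp\frac{\log n}{\sqrt\ell},\qquad n\phi=n^{1-o(1)} .$$
So (H1) and (H3) hold. Lemma 5.5(i) and (ii) give (H4). We also have $d\le n^{\tau+o(1)}$ and $d\varrho\le n^{\tau(1-s)+o(1)}$, with $\tau(1-s)<1/2$. This gives (H5). By Lemma 5.4, $\mathcal L$ is onto, so Theorem 3.1 applies.

By Lemmas 5.3 and 5.4, every eigenvalue of $\Sigma_n$ equals $n^{\tau-1+o(1)}$. Lemma 5.5(iii) then gives
$$|\Sigma_n^{-1/2}(\mathcal Lr_n-\vartheta)|\le n^{(1-\tau)/2-\tau s+o(1)}\to0 .$$
We may therefore replace $\mathcal Lr_n$ by $\vartheta$ in Theorem 3.1.

*Case (b).* Choose $s<(a-1)/2$ with $\tau s>1/2$. Let $\nu^0$ and $r_n^0$ be the local design and the projection for the reference law. The density of $\nu$ with respect to $\nu^0$ lies between two positive constants. Hence all the bounds above, except Lemma 5.5(iii) and the second bound of Lemma 5.4, hold for $\nu$. Theorem 3.1 applies as before, and the eigenvalues of $\Sigma_n$ lie between $n^{-1-o(1)}$ and $n^{\tau-1+o(1)}$.

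We have $\|r_n-r_n^0\|_2\le\|r-r_n^0\|_2\le CN^{-s}$. Apply (5.1) to $r_n-r_n^0$, and Lemma 5.5(iii) to $r_n^0$. This gives
$$|\Sigma_n^{-1/2}(\mathcal Lr_n-\vartheta)|\le n^{1/2-\tau s+o(1)}\to0 .$$

All these estimates depend on $r$ only through $C_0$. The proofs therefore apply to any sequence of operators in $\mathcal R(C_0)$, which gives the uniformity. $\square$

### 5.3. Proof of Theorem 3.5

We first construct two test functions, which are also used for Lemma 5.4. Put $u(z)=T^{-1}\beta(z)$, defined coordinate by coordinate since $T$ is triangular. Then $u(x)=0$ and $u(X)=\xi-g$. Define the affine function
$$H_J(z)=1+\frac{\sum_{j\le J}g_ju_j(z)}{\sum_{j\le J}g_j^2},\qquad\text{so that}\qquad H_J(X)=\frac{\sum_{j\le J}g_j\xi_j}{\sum_{j\le J}g_j^2}.$$
The $\xi_j$ are independent and centered, with bounded fourth moments. So (G2)(ii) and the condition on the $v_i$ give
$$H_J(x)=1,\qquad\|H_J(X)\|_{L^4}\le CJ^{-1/2},\qquad|\partial_{v_i}H_J|\le CJ^{-1/2}.\tag{5.3}$$

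For some fixed $J_0$, the projections of $v_1,\dots,v_I$ on the first $J_0$ coordinates are linearly independent. Choose linear combinations $\varphi_i$ of $\beta_1,\dots,\beta_{J_0}$ with $\partial_{v_j}\varphi_i=\mathbf 1_{\{i=j\}}$. Put $Q_{\mathbf k}=\prod_i\varphi_i^{k_i}/k_i!$. Then
$$\partial^{\mathbf k'}Q_{\mathbf k}(x)=\mathbf 1_{\{\mathbf k'=\mathbf k\}},\qquad\|Q_{\mathbf k}(X)\|_{L^4}\le C.\tag{5.4}$$

Now take $J=\lceil n^{1/a}\rceil$, and compare $r^{(0)}=0$ with $r^{(1)}=c_2J^{-(a-1)/2}H_JQ_{\mathbf k}$. Since $\lambda_j\ge cj^{-a}$, the linear part of $H_J$ has norm at most $CJ^{(a-1)/2}$. So $r^{(1)}$ is a polynomial of fixed degree whose multilinear coefficients have norm at most $Cc_2$. As $\|X\|$ has all moments, $r^{(1)}\in\mathcal R(C_0)$ for small $c_2$.

Conditioning on the covariates, the Kullback–Leibler divergence between the two laws of the sample is
$$\frac n2\,\mathbb E\,r^{(1)}(X)^2\le Cc_2^2\,nJ^{-a}\le Cc_2^2 .$$
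For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. The two values of $\partial^{\mathbf k}r(x)$ differ by $c_2J^{-(a-1)/2}$. Under one of the two laws, any estimator therefore errs by at least half this amount with probability at least $1/4$. $\square$

## References

1. J. Barrientos-Marin, F. Ferraty, P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Stat.*, **22** (2010), 617–632.
2. A. Belloni, V. Chernozhukov, D. Chetverikov, K. Kato, Some new asymptotic theory for least squares series: Pointwise and uniform results, *J. Econometrics*, **186** (2015), 345–366.
3. A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier*, **20** (1970), 335–402.
4. P. Borwein, T. Erdélyi, *Polynomials and polynomial inequalities*, Springer, 1995.
5. O. Bouanani, S. Bouzebda, Limit theorems for local polynomial estimation of regression for functional dependent data, *AIMS Mathematics*, **9** (2024).
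6. T. T. Cai, P. Hall, Prediction in functional linear regression, *Ann. Statist.*, **34** (2006), 2159–2179.
7. A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, **8** (2001), 233–248.
8. X. Chen, T. Christensen, Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions, *J. Econometrics*, **188** (2015), 447–465.
9. A. Cohen, R. DeVore, C. Schwab, Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's, *Anal. Appl.*, **9** (2011), 11–47.
10. Y. A. Davydov, Convergence of distributions generated by stationary stochastic processes, *Theory Probab. Appl.*, **13** (1968), 691–696.
11. M. El Machkouri, Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields, *Stat. Inference Stoch. Process.*, **14** (2011), 73–84.
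12. J. Fan, I. Gijbels, *Local polynomial modelling and its applications*, Chapman & Hall, 1996.
13. F. Ferraty, A. Mas, P. Vieu, Nonparametric regression on functional data: Inference and practical aspects, *Aust. N. Z. J. Stat.*, **49** (2007), 267–286.
14. F. Ferraty, S. Nagy, Scalar-on-function local linear regression and beyond, *Biometrika*, **109** (2022), 439–455.
15. F. Ferraty, P. Vieu, *Nonparametric functional data analysis*, Springer, 2006.
16. L. D. Hoang, S. Wang, J. Zech, Minimax operator learning for holomorphic maps between Hilbert spaces, arXiv:2610.07295, 2026.
17. M. Jirak, A. Kneip, A. Meister, M. Pahl, Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819, 2025.
18. A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, *Electron. J. Stat.*, **6** (2012), 1745–1778.
19. E. Masry, Nonparametric regression estimation for dependent functional data: Asymptotic normality, *Stochastic Process. Appl.*, **115** (2005), 155–177.
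20. E. Masry, J. Fan, Local polynomial estimation of regression functions for mixing processes, *Scand. J. Statist.*, **24** (1997), 165–179.
21. A. Meister, Optimal classification and nonparametric regression for functional data, *Bernoulli*, **22** (2016), 1729–1744.
22. N. Reinhardt, S. Wang, J. Zech, Statistical learning theory for neural operators, arXiv:2412.17582, 2024.
23. M. Schafgans, V. Zinde-Walsh, Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750, 2026.
24. D. Weingarten, Complex probabilities on $\mathbb R^N$ as real probabilities on $\mathbb C^N$ and an application to path integrals, *Phys. Rev. Lett.*, **89** (2002), 240201.
25. Z. Zhou, Z. Lin, Asymptotic normality of locally modelled regression estimator for functional data, *J. Nonparametr. Stat.*, **28** (2016), 116–131.

## A. Appendix

*Proof of Lemma 5.1.* Put $\theta=1-2/q$. Let $W$ be a complex function of the observations up to time $j$, and $W'$ a complex function of the observation at time $j+k$. Suppose that $|W|\le K_j|u_j|$ and $|W'|\le K_{j+k}|u_{j+k}|$.

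Both variables have $L^q$ norm at most $\phi^{1/q}\|u\|_q$ and $L^1$ norm at most $\phi\|u\|_q$. Their product vanishes outside an event of probability $C\phi^{1+\gamma}$. Hölder's inequality and Lemma B.1 give
$$|\mathbb EWW'-\mathbb EW\,\mathbb EW'|\le C\|u\|_q^2\,\phi^{2/q}\min(\phi^{1+\gamma},k^{-b})^\theta .\tag{A.1}$$
Splitting at $k=\phi^{-(1+\gamma)/b}$, the sum of the right side over $k\ge1$ is at most $C\|u\|_q^2\phi^{1+\gamma'}$, where $\gamma'=\gamma\theta-(1+\gamma)/b>0$. This proves (i).

For (ii), fix a real $t$. Put $\chi_j=\exp(\mathrm itK_ju_j/\sqrt{n\phi})-1$ and $E_j=\prod_{l=1}^j(1+\chi_l)$. Since $E_{i-1}=1+\sum_{j<i}\chi_jE_{j-1}$,
$$\mathbb EE_i-(1+\mathbb E\chi_1)\,\mathbb EE_{i-1}=\sum_{j<i}\big(\mathbb E[\chi_i\chi_jE_{j-1}]-\mathbb E\chi_i\,\mathbb E[\chi_jE_{j-1}]\big).$$
We have $|E_j|=1$ and $|\chi_j|\le|t|K_j|u_j|/\sqrt{n\phi}$. By (A.1), the right side has modulus at most $Ct^2\kappa^2\phi^{\gamma'}/n$. As $|1+\mathbb E\chi_1|\le1$,
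$$|\mathbb EE_n-(1+\mathbb E\chi_1)^n|\le Ct^2\kappa^2\phi^{\gamma'}\to0 .$$
The term $(1+\mathbb E\chi_1)^n$ is the characteristic function of the corresponding sum of independent copies. It tends to $e^{-t^2/2}$ by Lyapunov's theorem, because $\kappa^q(n\phi)^{1-q/2}\to0$. $\square$

*Proof of Lemma 5.2.* Under (H5)(i), Lemma 5.1(i) bounds the expected squared Frobenius norm of $\widehat S-\mathrm{Id}$ by $C\kappa^4d^2/(n\phi)\to0$.

Assume (H5)(ii), and put $\Delta_i=\phi^{-1}K_i\psi_i\psi_i^\top-\mathrm{Id}$. The definition of $\kappa$ gives
$$0\le\mathbb E\Delta_1^2\le\phi^{-1}\kappa^4d\ \mathrm{Id},\qquad\mathbb E\,\mathrm{tr}\,\Delta_1^4\le2\phi^{-3}\kappa^8d^4 .$$
For symmetric matrices, $\mathrm{tr}(ABAB)\le\mathrm{tr}(A^2B^2)$. So a sum of at most $n$ independent copies $\Delta_i^*$ satisfies
$$\mathbb E\,\mathrm{tr}\Big(\sum\Delta_i^*\Big)^4\le n\,\mathbb E\,\mathrm{tr}\,\Delta_1^4+3n^2\,\mathrm{tr}\big[(\mathbb E\Delta_1^2)^2\big]\le5n^4\kappa^8\frac{d^3}{(n\phi)^2}.\tag{A.2}$$

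Split $\{1,\dots,n\}$ into residue classes modulo $G=\lceil(n\phi)^{\eta/2}\rceil$. For one class, $\mathrm{tr}(\sum\Delta_i)^4$ is a sum of at most $n^4d^4$ products of four entries. Each entry has $L^8$ norm at most $2\kappa^2/\phi$. Group the factors by their time index and apply Lemma B.1 at most three times. The expectation differs from the independent one by at most
$$Cn^4d^4(\kappa^2/\phi)^4\alpha(G)^{1/2}.$$
This is negligible, since $G\ge n^{\eta^2/2}$.

Finally, $(\mathbb E\,\mathrm{tr}A^4)^{1/4}$ is a norm on symmetric random matrices. Summing over the classes and using (A.2),
$$\big(\mathbb E\,\mathrm{tr}(\widehat S-\mathrm{Id})^4\big)^{1/4}\le CG\kappa^2(n\phi)^{-3\eta/4}+o(1)\to0 .\qquad\square$$

*Proof of Lemma 5.3.* We use repeatedly that $C^D=n^{o(1)}$, that $1/h=n^{o(1)}$, and that $D^th\to0$ for every fixed $t$.

*Step 1: the local design.* As in Section 5.3, put $u=T^{-1}\beta$ and $U=u(X)=\xi-g$. Write $u'$ for the first $D$ coordinates and $u''$ for the others. The weights $\omega_j$ are nondecreasing and $T$ is lower triangular. So $\mathcal P_n$ is also the space of polynomials of weighted degree at most $m$ in $u$.

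The event $\{X\in B_n\}$ is $\{U'\in\Omega\}$, where $\Omega=T_D^{-1}[-h,h]^D$. On $\Omega$ we have $|u'|\le C\sqrt D\,h\le D^{-2}$. By (G1) and (G2)(i), the density of $U'$ on $\Omega$ lies between $C^{-D}$ and $C^D$. Since $\det T_D$ has modulus $e^{O(D)}$, we obtain $\phi=h^De^{O(D)}$.

The kernel weight depends only on $U'$. Hence, under $\nu$, the variables $U',U_{D+1},U_{D+2},\dots$ are independent, and $U_j$ keeps its original law for $j>D$. The density of $U'$ under $\nu$ is at least $C^{-D}$ times the uniform density on $\Omega$. From now on, $U$ has this law.

*Step 2: values of polynomials.* For a polynomial $Q$ of degree at most $k$ in $u'$,
$$\sup_\Omega|Q|\le C^{D+k}\|Q\|_2 .\tag{A.3}$$
Indeed, map $\Omega$ linearly onto $[-1,1]^D$ and expand $Q$ in orthonormal products of Legendre polynomials. There are $\binom{D+k}k\le2^{D+k}$ of them, each bounded by $3^{k/2}$. The Cauchy–Schwarz inequality and Step 1 give (A.3).

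For $j>D$ and a polynomial $Q$ of degree at most $k$ in $u_j$,
$$\sup_{[-1,1]}|Q|\le(C\sqrt{\omega_j})^k\|Q\|_2 .\tag{A.4}$$
Indeed, the set $\{t:|t+g_j|\le C,\ |Q(t)|\le2\|Q\|_2\}$ contains $U_j$ with probability at least $1/2$. Since $f_j\le C$, its Lebesgue measure is at least $c$. This set and $[-1,1]$ lie in an interval of length $C\sqrt{\omega_j}$, so Lemma B.2(i) applies.

Both inequalities extend to complex coefficients by taking real and imaginary parts.

*Step 3: the constant $\kappa$.* We use Bonami's tensorization argument [3]. For $j>D$, let $\mathcal N_j$ multiply the orthonormal polynomial of degree $k$ in $U_j$ by $\rho^k$. By (3.1), we can fix $\rho\in(0,1)$, independent of $j$, such that every centered polynomial $Q_0$ satisfies $\|\mathcal N_jQ_0\|_4\le\frac12\|Q_0\|_2$. Put $W=\mathcal N_jQ_0$, which is centered. For real $t$,
$$\mathbb E(t+W)^4\le t^4+8t^2\|W\|_4^2+3\|W\|_4^4\le(t^2+\|Q_0\|_2^2)^2 .$$
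So $\mathcal N_j$ is a contraction from $L^2$ to $L^4$ on polynomials. By Minkowski's integral inequality, so is any finite tensor product of these operators. Hence $\|Q\|_4\le\rho^{-k}\|Q\|_2$ for every polynomial of total degree at most $k$ in $u''$.

Combining this with (A.3), again by Minkowski's inequality, gives $\|Q\|_4\le C^{D+k}\|Q\|_2$ for every polynomial of total degree at most $k$ in $u$. Applying this to $Q^2,Q^4,\dots$ a fixed number of times gives $\|Q\|_{2q}\le C^{D+k}\|Q\|_2$. In $\mathcal P_n$ the total degree is at most $m/m_0=O(\log n/\ell)$. This proves the bound on $\kappa$.

*Step 4: counting.* Orthonormalize the monomials in $u'$ in order of increasing total degree, and do the same in each $u_j$, $j>D$. The products of these polynomials form an orthonormal system $(\psi_{\mathbf l})$. Those with $\omega\cdot\mathbf l\le m$ form a basis of $\mathcal P_n$.

For every fixed $\eta>0$, we have $\sum_j\omega_j2^{-(1+\eta)\omega_j}\le\sum_{i\ge m_0}i2^{-\eta i}\to0$. Hence, for large $n$,
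$$\sum_{\omega\cdot\mathbf l\le m}\prod_j(C\omega_j)^{l_j}\le N^{1+\eta}\prod_j\big(1-C\omega_j2^{-(1+\eta)\omega_j}\big)^{-1}\le2N^{1+\eta}.$$
In particular $d\le Nn^{o(1)}$. Put $\mathcal U=\{u:u'\in\Omega,\ |u_j|\le1\text{ for }j>D\}$. On $\mathcal U$, (A.3) and (A.4) give $\psi_{\mathbf l}^2\le C^D\prod_j(C\omega_j)^{l_j}$. By the Cauchy–Schwarz inequality,
$$\sup_{\mathcal U}|Q|\le N^{1/2}n^{o(1)}\|Q\|_2\qquad(Q\in\mathcal P_n).\tag{A.5}$$

*Step 5: derivatives.* If $\max_i|t_i|\le h^2$, the point $z=x+\sum_it_iv_i$ satisfies $|\beta(z)|+|u(z)|\le Ch^2$. So $u(z)\in\mathcal U$. Put $P=\lceil\log n\rceil$. For any polynomial $Q$ of total degree at most $P$ in $u$, Lemma B.2(ii), applied in the variables $t_i$, gives
$$|\mathcal LQ|\le C(P/h)^C\sup_{\mathcal U}|Q|=n^{o(1)}\sup_{\mathcal U}|Q| .\tag{A.6}$$
Together with (A.5), this bounds $\|\mathcal L\|$. $\square$

*Proof of Lemma 5.4.* For nonzero $Q\in\mathcal P_n$, we have $|\mathcal L^\top t|\ge t^\top\mathcal LQ/\|Q\|_2$ and $\|Q\|_2\le\phi^{-1/2}\|Q(X)\|_{L^2}$, where the last norm refers to the original law of $X$. Put $Q_t=\sum_{\mathbf k\in\mathcal K}t_{\mathbf k}Q_{\mathbf k}$, which belongs to $\mathcal P_n$ for large $n$. By (5.4), $t^\top\mathcal LQ_t=1$ and $\|Q_t\|_2\le n^{o(1)}$. This proves the first bound.

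Let $k_0$ be the largest order of a multi-index in $\mathcal K$, and take $J=N/D^{k_0}$. The product $H_JQ_t$ has weighted degree at most $\log_2J+k_0m_0=m$, so it belongs to $\mathcal P_n$. By (5.3), (5.4) and Leibniz's rule,
$$t^\top\mathcal L(H_JQ_t)=1+O(J^{-1/2}),\qquad\|H_JQ_t\|_2\le C(\phi J)^{-1/2}=N^{-1/2}n^{o(1)}.$$
This proves the second bound. $\square$

*Proof of Lemma 5.5.* We keep the notation of the proof of Lemma 5.3. For a complex sequence $z$, put $A_Jz=\sum_{j\le J}\sqrt{\lambda_j}(Tz)_je_j$, in the complexification of $\mathfrak F$.

*Step 1: a moment bound.* Call a complex random sequence $Z=(Z_j)_{j>D}$ *admissible* if
$$|Z_j|\le\omega_j2^{s\omega_j}W_j,$$
where the $W_j\ge0$ are independent and $\mathbb E\exp(W_j^2/C)\le2$. Put
$$\Theta(Z)=\sup_J\ \sup_{z'\in\mathbb C^D,\ |z'|\le\sqrt h}\|A_J(z',Z)\| .$$
We claim that, for every fixed $t\ge1$ and uniformly over admissible sequences,
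$$\|\Theta(Z)\|_{L^{tP}}\to0 .\tag{A.7}$$

Let $\mathcal B_i=\{j:2^{i-1}<j\le2^i\}$. If $z$ is supported in $\mathcal B_i$, then $Tz$ is supported in $\{j>2^{i-1}\}$. So $\|A_Jz\|\le C2^{-ia/2}|z|$, and
$$\Theta(Z)\le C\sqrt h+C\sum_{i>m_0}i\,2^{(s-a/2)i}\Big(\sum_{j\in\mathcal B_i}W_j^2\Big)^{1/2}.$$
The exponential Markov inequality gives $\mathbb P(\sum_{\mathcal B_i}W_j^2>C(2^i+y))\le e^{-y}$ for $y\ge0$. So the last square root has $L^{tP}$ norm at most $C(2^i+tP)^{1/2}$. Since $s<(a-1)/2$,
$$\|\Theta(Z)\|_{L^{tP}}\le C\sqrt h+Cm_0D^{\,s-(a-1)/2}(1+tP/D)^{1/2}.$$
This tends to zero, because $m_0=O(\ell)$ and $P/D=O(\ell^3)$.

The sequence $U''$ is admissible, by (G1) and (G2)(i). Under $\nu$ we have $\|X-x\|\le\Theta(U'')$. Since $P\ge\log n$, (A.7) and Markov's inequality prove (i).

*Step 2: reduction to a polynomial.* Put
$$F(u)=\sum_{l\le P}R_l(A_Ju,\dots,A_Ju).$$
Complexification multiplies the norm of $R_l$ by at most $2^l$, so $|F(z)|\le C\sum_{l\le P}(C\|A_Jz\|)^l$. By (A.7), for each fixed $t$, uniformly in $J$ and over admissible $Z$,
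$$\Big\|\sup_{|z'|\le\sqrt h}|F(z',Z)|\Big\|_{L^t}\le C .\tag{A.8}$$

Let $F_\infty$ be the Taylor polynomial of $r$ at $x$ of degree $P$. Where $\|X-x\|\le1/(2C_0)$, we have $|r-F_\infty|\le C(C_0\Theta(U''))^P$, whose $L^{2q}(\nu)$ norm is negligible by (A.7). The complementary event has negligible probability, while $\|r\|_{4q}\le C\phi^{-1/(4q)}$ and $\|F_\infty\|_{4q}\le C$. So $\|r-F_\infty\|_{2q}$ is negligible.

For fixed $n$, let $J\to\infty$. Then $F\to F_\infty$ in $L^{2q}(\nu)$, by dominated convergence, and $\mathcal LF\to\vartheta$. We can therefore choose $J$ so large that
$$\|r-F\|_{2q}+|\mathcal LF-\vartheta|\quad\text{is negligible.}\tag{A.9}$$

*Step 3: proof of (ii).* Let $F_k$ be the sum of the monomials of $F$ of weighted degree $k$. Then
$$F\big((\zeta^{\omega_j}U_j)_j\big)=\sum_k\zeta^kF_k(U).$$
For $|\zeta|=2^s$, the sequence $(\zeta^{\omega_j}U_j)_{j>D}$ is admissible, and $|\zeta^{m_0}U'|\le CD^{s+1/2}h\le\sqrt h$. Cauchy's formula and (A.8) give $\|F_k\|_{2q}\le C2^{-sk}$. Since $\sum_{k\le m}F_k\in\mathcal P_n$, summing over $k>m$ and using (A.9) proves (ii).

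*Step 4: a representation by complex random variables.* Fix $u\in\mathcal U$ and $|\zeta|=2^s$. Define an operator on polynomials by
$$\mathcal O_\zeta\psi_{\mathbf l}=\zeta^{\omega\cdot\mathbf l}\psi_{\mathbf l}.$$
It is the tensor product of an operator $\mathcal O'$ acting on $u'$ and of operators $\mathcal O_j$ acting on $u_j$, $j>D$. We shall prove that
$$|\mathcal O_\zeta F(u)|\le C^D.\tag{A.10}$$
To do so, we write each functional $Q\mapsto\mathcal O_jQ(u_j)$ as an expectation under a probability measure on $\mathbb C$. This replaces Mehler's formula for Gaussian variables. Positive representations of this kind are known for complex weights in physics [24].

Let $\mu_{j,k}$ be the value of this functional on the monomial of degree $k$. Then $\mu_{j,0}=1$. On polynomials of degree at most $k$, the operator $\mathcal O_j$ has $L^2$ norm at most $2^{s\omega_jk}$. Also $\|U_j\|_{L^{2k}}\le C\sqrt{\omega_jk}$. By (A.4),
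$$|\mu_{j,k}|\le\big(C\omega_j2^{s\omega_j}\sqrt k\big)^k\qquad(k\ge1).\tag{A.11}$$

Choose $z_{j,k}\in\mathbb C$ with $z_{j,k}^k=2^{k+1}\mu_{j,k}$. Independently for each $j>D$, draw an integer $\Gamma_j\ge1$ with $\mathbb P(\Gamma_j=k)=2^{-k}$. Given $\Gamma_j=k$, draw an angle $\theta_j$ with density $(1+\cos k\theta)/(2\pi)$ on $[0,2\pi]$, and put $Z_j=z_{j,k}e^{\mathrm i\theta_j}$. For $l\ge1$,
$$\mathbb E(Z_j^l\mid\Gamma_j=k)=\tfrac12z_{j,k}^k\mathbf 1_{\{l=k\}},\qquad\text{so that}\qquad\mathbb EZ_j^l=\mu_{j,l}.$$
By (A.11), $|Z_j|\le C\omega_j2^{s\omega_j}\sqrt{\Gamma_j}$. Hence $Z$ is admissible. By independence, checking on monomials,
$$\mathcal O_\zeta F(u)=\mathbb E\big[(\mathcal O'F(\cdot,Z))(u')\big].\tag{A.12}$$

It remains to bound $\mathcal O'$. Let $Q$ be a polynomial in $u'$ with homogeneous parts $Q^{[k]}$, and let $Q^*$ be the maximum of $|Q|$ on the complex ball $\{|z'|\le\sqrt h\}$. Since $|u'|\le C\sqrt D\,h$ on $\Omega$, Cauchy's formula gives $\sup_\Omega|Q^{[k]}|\le(C\sqrt{Dh})^kQ^*$. On polynomials of degree at most $k$, the operator $\mathcal O'$ has $L^2$ norm at most $D^{sk}$. By (A.3), for large $n$,
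$$|\mathcal O'Q(u')|\le\sum_{k\ge0}C^{D+k}D^{sk}(C\sqrt{Dh})^k\,Q^*\le2C^DQ^* .$$
Inserting this in (A.12) and using (A.8) proves (A.10).

*Step 5: proof of (iii).* Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal P_n$. The function $\zeta\mapsto\mathcal O_\zeta F(u)$ is a polynomial. The sum of its coefficients of index $k>m$ is $(F-\Pi F)(u)$. By (A.10) and Cauchy's formula, the coefficient of index $k$ has modulus at most $C^D2^{-sk}$. Hence
$$\sup_{\mathcal U}|F-\Pi F|\le C^DN^{-s},$$
and (A.6) gives $|\mathcal L(F-\Pi F)|\le N^{-s}n^{o(1)}$.

Finally, $r_n=\Pi r$, so $|\mathcal L(r_n-\Pi F)|\le\|\mathcal L\|\,\|r-F\|_2$. This term and $|\mathcal LF-\vartheta|$ are negligible, by Lemma 5.3 and (A.9). This proves (iii). $\square$

## B. Appendix

**Lemma B.1** (Davydov [10]). *Let $W$ and $W'$ be complex random variables, measurable with respect to the observations up to time $j$ and from time $j+k$ on, respectively. If $s,t>1$ and $1/s+1/t<1$, then, with an absolute constant $C$,*
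$$|\mathbb EWW'-\mathbb EW\,\mathbb EW'|\le C\,\alpha(k)^{1-1/s-1/t}\,\|W\|_{L^s}\|W'\|_{L^t}.$$

**Lemma B.2** (see [4, Chapter 5]). *Let $Q$ be a real polynomial of degree at most $k$ in one variable.*

*(i) (Remez) If $E$ is a measurable subset of positive measure of a bounded interval $\mathcal I$, then*
$$\sup_{\mathcal I}|Q|\le\big(4\,\mathrm{Leb}(\mathcal I)/\mathrm{Leb}(E)\big)^k\sup_E|Q| .$$

*(ii) (Markov) For $t>0$, $\sup_{[-t,t]}|Q'|\le k^2t^{-1}\sup_{[-t,t]}|Q|$.*
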